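# Discrimination by the neural response with two templates per layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smale, Rosasco, Bouvrie, Caponnetto and Poggio proved that the neural response determines a string, up to reversal and a checkerboard exception, when all $q^m$ strings of length $m$ over a $q$-letter alphabet are templates at layer $m$. We show that if templates may carry unequal weights, two templates per layer suffice from the fifth layer on. The least total number of templates for strings of length $n$ is $2n+\Theta(q)$, and exactly $2n-2$ for binary strings. We also show that the $q$ constant templates suffice, with weights arbitrarily close to uniform. They keep inequivalent strings at distance at least $2^{-O(n^2)}$, whereas with all templates every distance is doubly exponentially small. The construction extends to images.

## 1 Introduction

The aim of this paper is to find how many templates a hierarchy needs in order to tell its inputs apart. The neural response of Smale, Rosasco, Bouvrie, Caponnetto and Poggio [11] is computed layer by layer, by comparing sub-patches with templates, pooling with a max, and normalizing. The main discrimination result [11, Theorem 4.1] concerns strings over $q$ letters, with one layer for each length $m$ and with all $q^m$ strings as templates. It says that two strings with the same normalized response are equal, or reversals of each other, or a pair $aba\cdots a$, $bab\cdots b$. The proof detects each substring through the template equal to it, and so depends on having exponentially many templates.

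We reach the same conclusion with a bounded number of templates per layer. Theorem 3.1 shows that the $q$ constant strings are enough, and that they keep inequivalent strings of length $n$ at distance at least $2^{-O(n^2)}$. In the architecture of [11], all distances are at most $2e^{-c2^n}$ for some $c>0$. Thus both the size of the network and the number of digits needed to read its output fall from exponential to polynomial. Theorem 5.1 shows that two templates per layer are enough after the fourth layer, for every alphabet. It determines the least total number of templates up to an additive term independent of $n$.

We keep the initial kernel, the translations, the pooling and the normalization of [11], and templates are still strings over the given alphabet. We make one change: the measure on each template set need not be uniform. In Theorem 3.1 it can be as close to uniform as we like. Some such change is needed there, since for binary strings no equally weighted template sets satisfy the conclusion of that theorem (Proposition 4.1). We do not settle whether boundedly many equally weighted templates can discriminate when no bound on distances is required.

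The invariance theory of [11] was developed further in [4, 13]. Closest to our work are [3] and [12], which generalize the neural response, study its equivalence classes on strings, and identify *range compression*, the saturation of the derived kernel with depth. To our knowledge, no earlier result obtains the conclusion of [11, Theorem 4.1] with fewer than exponentially many templates.

There is a parallel literature on graph networks. The types used below are a set version of Weisfeiler–Leman colors [8, 14]. Random or generic parameters reduce the width needed to separate such colors to a logarithm [1], and even to one [2, 5]. We borrow that idea, although those results concern sum pooling. For max pooling, see [6] for a single layer with generic real templates and [7] for sufficiently wide random networks. Our difficulty is that templates come from a fixed finite set, and that a max over few templates may ignore a sub-patch altogether.

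Section 2 gives the definitions. Section 3 treats constant templates, and Section 4 explains the role of the weights. Section 5 estimates the least number of templates, and Section 6 gives an application to images.

## 2 Derived Kernel and Types

We first recall the model, and then describe what no choice of templates can distinguish.

### 2.1 Preliminaries

Let $S$ be an alphabet with $q\ge2$ letters. The model consists of:

- finite patches $v_1\subset v_2\subset\cdots$, where $v_1$ is a point, with function spaces $\mathrm{Im}(v_m)=S^{v_m}$;
- sets $H_m$ of transformations $v_m\to v_{m+1}$;
- template sets $T_m\subset\mathrm{Im}(v_m)$, with weights $w_m:T_m\to(0,\infty)$.

The initial kernel $\widehat K_1(f,g)$ is $1$ if $f=g$ and $0$ otherwise. The neural response and the derived kernel are
$$N_{m+1}(f)(t)=\max_{h\in H_m}\widehat K_m(f\circ h,t),\qquad K_{m+1}(f,g)=\sum_{t\in T_m}w_m(t)\,N_{m+1}(f)(t)\,N_{m+1}(g)(t),$$
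with $\widehat K(f,g)=K(f,g)/\sqrt{K(f,f)K(g,g)}$. We require that no response be the zero vector, so that $\widehat K$ is defined on all inputs. The derived distance is $d_m=(2-2\widehat K_m)^{1/2}$. Rescaling $w_m$ has no effect, and constant weights give the model of [11].

An architecture is *binary branching* if each $H_m$ has two elements $h_1,h_2$. We then write $f_i=f\circ h_i$. The main example is the *string architecture*, where $v_m=\{1,\dots,m\}$ and $H_m$ consists of the two translations. There $f_1$ and $f_2$ are obtained by deleting the last and the first letter of $f$.

### 2.2 Types

**Definition 2.1 (Type).** The type of $f\in\mathrm{Im}(v_1)$ is $\tau(f)=f$. The type of $f\in\mathrm{Im}(v_{m+1})$ is the set $\tau(f)=\{\tau(f\circ h):h\in H_m\}$.

By induction, inputs of the same type have the same response, whatever the templates and weights.

**Definition 2.2 (Faithful layer).** Layer $m$ is faithful if $\widehat K_m(f,g)=1$ implies $\tau(f)=\tau(g)$.

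For $m\geq 2$ this means that inputs of different types have non-proportional vectors $N_m$. These vectors depend on $w_1,\dots,w_{m-2}$, but not on $w_{m-1}$.

A *checkerboard pair* is a pair $aba\cdots a$, $bab\cdots b$ of odd length at least $3$, with $a\ne b$. Write $f\approx g$ if the strings $f,g$ are equal, are reversals of each other, or form a checkerboard pair. Each class of $\approx$ has at most two elements. The next statement is the combinatorial content of [11, Theorem 4.1]. We include a short proof.

**Proposition 2.1.** *In the string architecture, $\tau(f)=\tau(g)$ if and only if $f\approx g$.*

*Proof.* Reversal preserves types, by induction, and the members of a checkerboard pair have the same set $\{f_1,f_2\}$.

For the converse we use induction on the length $n$, for all alphabets at once. The case $n=1$ is trivial. Let $Pf$ be the string of length $n-1$ whose $i$-th letter is the set $\{f(i),f(i+1)\}$. Then $\tau(f)=\tau(Pf)$, so $\tau(f)=\tau(g)$ gives $Pf\approx Pg$.

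Suppose $Pf=ABA\cdots$ and $Pg=BAB\cdots$. Then $B=\{f(2),f(3)\}\subset A$, and likewise $A\subset B$. So $Pf,Pg$ are not a checkerboard pair, and after reversing $g$ if necessary we have $Pf=Pg$. If $f$ and $g$ agree at some position, they agree at its neighbors, and hence everywhere. Otherwise $g(i)=f(i+1)$ and $g(i+1)=f(i)$ for all $i$, so $f,g$ are opposite alternating strings. These are reversals for even $n$ and a checkerboard pair for odd $n$. □

The conclusion of [11, Theorem 4.1] therefore says exactly that layer $n$ is faithful.

## 3 Discrimination with Constant Templates

In this section the architecture is binary branching, and each $T_m$ consists of the $q$ constant functions. We identify these with the letters.

**Theorem 3.1.** *Let $0<\eta\le1$, and draw the weights $w_m(c)$ independently and uniformly from $[1,1+\eta]$. Almost surely, every layer is faithful. Moreover, for $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*
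$$d_n(f,g)\ \ge\ \varepsilon^4\,\eta^{2n}\,q^{-8|v_n|}\,2^{-16n^2}\tag{1}$$
*for all layers $n\ge2$ and all $f,g\in\mathrm{Im}(v_n)$ of different types. In the string architecture, these are the pairs with $f\not\approx g$.*

So templates that contain no pattern at all can separate everything that any template set can separate. They work because they stay orthonormal at every layer. The similarities of a sub-patch to the templates then form a unit vector, and one nonnegative unit vector cannot dominate another in every coordinate.

To make this precise, put
$$p_m(f)_c=\widehat K_m(f,c)^2,\qquad u_m(f)_c=N_m(f)(c)^2 .$$
By induction, the response of the constant function $c$ is the $c$-th coordinate vector. Hence
$$u_{m+1}(f)=\max\{p_m(f_1),p_m(f_2)\},\qquad p_{m+1}(f)_c=\frac{w_m(c)\,u_{m+1}(f)_c}{\langle w_m,u_{m+1}(f)\rangle},\tag{2}$$
where the max is coordinatewise and $\langle\cdot,\cdot\rangle$ is the standard inner product. Each $p_m(f)$ is a probability vector, and
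$$\widehat K_m(f,g)=\sum_c\sqrt{p_m(f)_c\,p_m(g)_c}.\tag{3}$$

The support of $u_m(f)$ does not depend on the weights. For weights in $[1,2]$ we have $1\le\langle w_m,u_{m+1}(f)\rangle\le4$, so the nonzero entries of $u_m(f)$ lie in $[4^{2-m},1]$. We measure non-proportionality by
$$D(x,y)=\max_{a,c\in S}|x_ay_c-x_cy_a| .$$

The proof of the theorem rests on an estimate for a single layer.

**Proposition 3.1.** *Let $m\ge2$, fix $w_1,\dots,w_{m-2}$, and let $w=w_{m-1}$ be uniform on $[1,1+\eta]^S$. Let $\beta\in(0,1]$ be a lower bound for the nonzero entries of $u_m$ and $u_{m+1}$, valid for every such $w$. Suppose that $f,g\in\mathrm{Im}(v_{m+1})$ satisfy*
$$\delta:=\min_{j=1,2}D\big(u_m(f_1),u_m(g_j)\big)>0 .$$
*Then $U=u_{m+1}(f)$ and $V=u_{m+1}(g)$ satisfy, for every $r>0$,*
$$\mathbb P\big[D(U,V)<2^{-9}\beta^3\delta r^2\big]\le 32r/\eta .$$

*Proof.* We may assume $r\le1$. If $U$ and $V$ have different supports, then $D(U,V)\ge\beta^2$, and the event is empty because $\delta\le1$. So assume the supports are equal.

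Put $x=u_m(f_1)$ and $y=u_m(f_2)$. Choose $c$ in the support of $x$ minimizing $y_c/x_c$. Then $y\ge(y_c/x_c)x$ coordinatewise, so $y_c/\langle w,y\rangle\le x_c/\langle w,x\rangle$. Therefore, for every $w$,
$$U_c=\frac{w_cx_c}{\langle w,x\rangle}>0 .$$

Consider any $x'\in\{u_m(g_1),u_m(g_2)\}$, and let $M_{ab}=x_ax'_b-x_bx'_a$. The identity $x_cM_{ab}=x_bM_{ac}-x_aM_{bc}$ shows that there is a letter $a=a(x')$ with
$$|x_ax'_c-x_cx'_a|\ge\beta\delta/2 .\tag{4}$$
One of $x_a,x'_a$ is positive, so $a$ lies in the common support of $U$ and $V$.

Given $w$, choose $x'$ attaining the max that defines $V_c$, and let $a=a(x')$. Then choose $z\in\{x,y\}$ and $z'\in\{u_m(g_1),u_m(g_2)\}$ attaining the maxima that define $U_a$ and $V_a$. Thus $z_a,z'_a\ge\beta$, and
$$V_c=\frac{w_cx'_c}{\langle w,x'\rangle},\qquad U_a=\frac{w_az_a}{\langle w,z\rangle},\qquad V_a=\frac{w_az'_a}{\langle w,z'\rangle}.$$
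The four denominators are at most $4$, so $|U_cV_a-U_aV_c|\ge2^{-8}|Q(w)|$, where
$$Q(w)=x_cz'_a\,\langle w,z\rangle\langle w,x'\rangle-z_ax'_c\,\langle w,x\rangle\langle w,z'\rangle .$$
The coefficient of $w_a^2$ in $Q$ is $z_az'_a(x_cx'_a-x_ax'_c)$. By (4), its absolute value is at least $\beta^3\delta/2$.

As $w$ varies, at most eight triples $(x',z,z')$ occur, and hence at most eight polynomials $Q$. Take one of them, and fix all coordinates of $w$ except its $w_a$. Then $|Q(w)|\ge\beta^3\delta r^2/2$ unless $w_a$ is within $r$ of one of two complex roots, which has probability at most $4r/\eta$. Summing over the eight polynomials gives the claim. □

We now prove Theorem 3.1. The passage from small-value estimates to negative moments follows the transversality method of [10, 9].

*Proof.* Fix $n\geq2$. Let $\beta\in(0,1]$ bound from below the nonzero entries of $u_2,\dots,u_n$, for all weights in $[1,1+\eta]$.

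Step 1). For $2\le m\le n$, let
$$E_m=\max_{\tau(f)\ne\tau(g)}\mathbb E\big[D(u_m(f),u_m(g))^{-1/4}\big].$$
The vector $u_2(f)$ is the indicator of the set $\tau(f)$, so $E_2=1$.

Suppose $E_m<\infty$, and let $f,g\in\mathrm{Im}(v_{m+1})$ have different types. After relabeling, $\tau(f_1)$ differs from both $\tau(g_1)$ and $\tau(g_2)$. The quantity $\delta$ of Proposition 3.1 then satisfies $\mathbb E[\delta^{-1/4}]\le2E_m$. In particular it is almost surely positive.

Put $A=2^{-19}\eta^2\beta^3$. Condition on $w_1,\dots,w_{m-2}$, and apply the proposition with $r=\eta/(32s^2)$. The variable $(D(U,V)/(A\delta))^{-1/4}$ exceeds $s$ with probability at most $s^{-2}$, so its conditional mean is at most $2$. Hence $E_{m+1}\le4A^{-1/4}E_m$, and
$$E_n\le\big(2^{-27}\eta^2\beta^3\big)^{-(n-2)/4}.$$
Since $E_n$ is finite, layer $n$ is almost surely faithful.

Step 2). There are at most $q^{2|v_n|}$ pairs of inputs. By Markov's inequality, with probability at least $1-\varepsilon2^{-n}$, all pairs of different types satisfy
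$$D(u_n(f),u_n(g))\ge\varepsilon^4\,2^{-4n}\,q^{-8|v_n|}\,\big(2^{-27}\eta^2\beta^3\big)^{n-2}.$$

Step 3). Let $p=p_n(f)$, $p'=p_n(g)$ and $d=d_n(f,g)$. By (3), $d=\|\sqrt p-\sqrt{p'}\|_2$, so $|p_a-p'_a|\le2d$ for all $a$. For $a\ne c$,
$$|p_ap'_c-p_cp'_a|\le p_a|p'_c-p_c|+p_c|p_a-p'_a|\le2d .$$
By (2), $D(p,p')\ge D(u_n(f),u_n(g))/16$. So $d\ge D(u_n(f),u_n(g))/32$, and on the event of Step 2,
$$d_n(f,g)\ge\varepsilon^4\,q^{-8|v_n|}\,\big(2^{-31}\eta^2\beta^3\big)^n .\tag{5}$$
Taking $\beta=4^{2-n}$ gives (1), because $6n^2+19n\le16n^2$. The failure probabilities, summed over $n$, are less than $\varepsilon$. The last assertion follows from Proposition 2.1. □

**Remarks**

- By (2), the vector $p_n(f)$ of an $n$-string is computed with $O(qn^2)$ arithmetic operations and comparisons.

- Faithfulness can be achieved with integer weights. If layer $m$ is faithful, the proof of Proposition 3.1 shows that layer $m+1$ is faithful for all $w_{m-1}\in[1,2]^S$ outside the zero set of a nonzero polynomial of degree at most $M=16q^{2|v_{m+1}|}$. This polynomial cannot vanish on the whole grid $\{1,1+1/M,\dots,2\}^S$. After rescaling, integers with $O(m\log q)$ bits suffice for strings. Such weights describe a sample of templates with repetitions, as in [11, Section 2.3].

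- For binary strings of a given length $n$, a better bound holds with $\eta=1/n$. By (2), the least nonzero entry $\pi_m$ of the vectors $p_m$ satisfies $1/\pi_{m+1}\le1+(1+\eta)/\pi_m$. So we may take $\beta=1/(3n)$, and (5) gives $d_n\ge\varepsilon^4n^{-5n}2^{-44n}$. This is optimal for two templates up to a factor $O(\log n)$ in the exponent, since at least $2^{n-1}$ types must fit on a quarter circle.

## 4 The Role of the Weights

We now compare (1) with what equal weights can achieve. Part (i) below is the range compression of [3, 12], and we prove it only for completeness.

**Proposition 4.1.** *Consider the string architecture with infinitely many layers.*

*(i) If $\widehat K_m>0$ everywhere for some $m$, then there is $c>0$ such that $d_n\le2e^{-c2^n}$ everywhere for all $n\ge m$. This applies, with $m=3$, when all strings are templates.*

*(ii) Let $q=2$, and let the weights be uniform on arbitrary template sets. Then either the bound in (i) holds for all large $n$, or for every even $n$ there are $2^{n/2}$ strings with the same normalized response.*

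*Proof.* (i) Suppose $\widehat K_m\ge\gamma$ with $0<\gamma<1$. Two responses $x,y$ at the next layer have entries in $[\gamma,1]$, so $(x_t-\gamma y_t)(y_t-\gamma x_t)\ge0$ for each template $t$. Summing with the weights and using the arithmetic-geometric mean inequality gives $\widehat K_{m+1}\ge\gamma'=2\gamma/(1+\gamma^2)$. Now
$$\frac{1-\gamma'}{1+\gamma'}=\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\qquad\text{and}\qquad d_m^2\le4\,\frac{1-\gamma}{1+\gamma},$$
and the bound follows by iteration. If all strings are templates, take a letter $a$ of the $3$-string $f$ and a letter $b$ of the $3$-string $g$. Both strings respond positively to $ab$, so $\widehat K_3(f,g)>0$.

(ii) Suppose some template $t$ is not constant, and take one in the lowest possible layer $m$. Then (3) holds at layer $m$, and both entries of $p_m(t)$ are positive. So $\widehat K_m(\cdot,t)>0$, hence $\widehat K_{m+1}>0$, and (i) applies.

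Otherwise each $T_m$ consists of both constants, since no response vanishes. With uniform weights, exchanging the two letters exchanges the entries of $p_n$. For even $n$ there are $2^{n/2}$ strings on which this exchange acts as reversal. All of them have $p_n=(\frac12,\frac12)$. □

## 5 The Least Number of Templates

We now allow any patch lengths $1=\ell_1<\dots<\ell_e=n$, with all translations, and any templates and weights. Call the model *discriminating* if $\widehat K_e(f,g)=1$ implies $f\approx g$. Let $\mathcal T(n,q)$ be the least value of $\sum_{m<e}|T_m|$ over discriminating models. Theorem 4.1 of [11] gives $\mathcal T(n,q)\le q+q^2+\dots+q^{n-1}$.

**Theorem 5.1.** *For every alphabet, the string architecture has templates and weights for which every layer is faithful and*
$$|T_1|=q,\quad|T_2|=3q-3,\quad|T_3|=q,\quad|T_4|\le2q-2,\quad|T_m|=2\ \text{ for all }m\ge5 .$$
*For $n\ge5$,*
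$$2n+q-4\ \le\ \mathcal T(n,q)\ \le\ 2n+7q-15,$$
*and $\mathcal T(n,2)=2n-2$ for all $n\ge2$.*

The size of the alphabet is thus paid for only in the first four layers. In contrast with Theorem 3.1, the weights constructed here need not be close to uniform, and we claim no lower bound on distances.

For $q\ge3$ the two templates will not be orthogonal, so we need another way to keep both substrings visible. Suppose that layer $m\geq2$ is faithful. List the $k$ elements of $T_{m-1}$ in some order, and suppose that the first coordinate of $N_m(f)$ is positive for every $f$. Let $x(f)$ be $N_m(f)$ divided by that coordinate. The vectors $x(f)$ form a finite set $X_m\subset\mathbb R_{\ge0}^k$, in bijection with the types. We identify templates in $T_m$ with their vectors.

**Definition 5.1 (Bracketing).** A pair $(s,t)$ in $X_m$ brackets two distinct vectors $x,y\in X_m$ if, at the first index $j$ with $x_j\ne y_j$, both $x_j$ and $y_j$ lie in $[s_j,t_j]$.

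**Proposition 5.1.** *In this setting, suppose that any two distinct vectors of $X_m$ are bracketed by a pair from $T_m$. For every sufficiently small $\lambda>0$ there are weights $w_{m-1}$, within $\lambda^2$ of $(1,\lambda,\dots,\lambda^{k-1})$, with the following properties.*

*(a) If $s,t\in T_m$ bracket the distinct vectors $x(f_1),x(f_2)$, and*
$$\frac{N_{m+1}(f)(t)}{N_{m+1}(f)(s)}=\frac{N_{m+1}(g)(t)}{N_{m+1}(g)(s)},$$
*then $\tau(f)=\tau(g)$.*

*(b) Layer $m+1$ is faithful, and all coordinates of $N_{m+1}$ are positive.*

*Proof.* Write $w=w_{m-1}$ and $[x,y]=\sum_iw(i)x_iy_i$. On $X_m$ the kernel $\widehat K_m$ is
$$\kappa(x,y)=\frac{[x,y]}{\sqrt{[x,x][y,y]}}>0,$$
which gives the positivity in (b). Suppose $x,y$ first differ at index $j\ge2$, and take $w=(1,\lambda,\dots,\lambda^{k-1})$. For any $t\in X_m$,
$$\log\frac{\kappa(y,t)}{\kappa(x,t)}=\lambda^{j-1}(y_j-x_j)\Big(t_j-\frac{x_j+y_j}2\Big)+O(\lambda^j).$$
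So for small $\lambda$, whenever $(s,t)$ brackets $x,y$ and $x_j<y_j$,
$$\kappa(x,s)>\kappa(y,s)\qquad\text{and}\qquad\kappa(y,t)>\kappa(x,t).\tag{6}$$
These finitely many inequalities persist for nearby $w$. For $s,t,x,y,x',y'\in X_m$, consider the polynomial in $w$
$$R=[y,t]^2[x',s]^2\,[x,x][y',y']-[y',t]^2[x,s]^2\,[x',x'][y,y].$$
Choose a nearby positive $w$ at which only the identically zero polynomials $R$ vanish.

In the situation of (a), name the vectors of $f_1,f_2$ as $x,y$ so that (6) holds. The ratio for $f$ is then $\kappa(y,t)/\kappa(x,s)$. The ratio for $g$ is $\kappa(y',t)/\kappa(x',s)$ for some $x',y'\in\{x(g_1),x(g_2)\}$. Their equality gives $R(w)=0$, so $R$ is identically zero.

Every factor $[\cdot,\cdot]$ is a linear form in which $w(1)$ has coefficient $1$. Also, the form $[z,z]$ determines the nonnegative vector $z$. By unique factorization, each vector must therefore occur an even number of times in the list $x,y,x',y'$. Since $x\ne y$, we get $\{x',y'\}=\{x,y\}$, which proves (a).

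For (b), suppose $N_{m+1}(f)$ and $N_{m+1}(g)$ are proportional. If $\tau(f)$ or $\tau(g)$ has two elements, (a) applies. Otherwise both substrings of $f$ have one vector $x$, and both substrings of $g$ have one vector $y$. If $x\ne y$, then (6) contradicts proportionality. So $\tau(f)=\tau(g)$. □

We can now prove Theorem 5.1.

*Proof.* Fix two distinct letters $a,b$. The first three steps construct the templates, and the last gives the lower bound.

Step 1). We arrange that layers $1$ to $4$ are faithful, that $N_4(f)(a^3)>0$ for all $f$, and that the ratio
$$N_4(f)(b^3)\,/\,N_4(f)(a^3)\tag{7}$$
is minimal only at $f=a^4$ and maximal only at $f=b^4$.

Start with constant templates in $T_1,T_2,T_3$, and with weights $w_1,w_2$ from Theorem 3.1 that make layers $1$ to $4$ faithful. Add to $T_2$ the strings $ac$ and $bc$ for $c\notin\{a,b\}$, with weight $\gamma$, and the string $ab$, with weight $\gamma'$. Then $|T_2|=3q-3$. Layer $3$ stays faithful, since $N_3$ only gains coordinates. The vectors $N_4(f)$ are continuous in $(\gamma,\gamma')\in[0,\infty)^2$, so layer $4$ stays faithful near $(0,0)$. Fix a small $\gamma>0$.

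A $3$-string responds positively to a template in $T_2$ exactly when they share a letter. Hence at $\gamma'=0$ the kernel $\widehat K_3(\cdot,a^3)$ vanishes at $b^3$ and nowhere else. So $N_4(\cdot)(a^3)$ vanishes exactly at $b^4$, and similarly $N_4(\cdot)(b^3)$ vanishes exactly at $a^4$. For $\gamma'>0$ both are positive everywhere. As $\gamma'\to0$, the ratio (7) tends to $0$ at $a^4$, to $\infty$ at $b^4$, and to a finite positive limit elsewhere. Any small $\gamma'>0$ will do.

Step 2). List $T_3$ with $a^3$ first and $b^3$ second. For each $j=2,\dots,q$, put in $T_4$ one string minimizing and one maximizing the $j$-th coordinate on $X_4$. Then $|T_4|\le2q-2$, the strings $a^4,b^4$ belong to $T_4$, and Proposition 5.1 applies. For small $\lambda$ it gives weights $w_3$ that make layer $5$ faithful.

List $T_4$ with $a^4$ first and $b^4$ second. We claim that, for $\lambda$ small enough, the single pair $(a^5,b^5)$ brackets any two distinct vectors of $X_5$.

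For a $4$-string $z$, put $\rho(z)=x(z)_2-x(a^4)_2$, and let $L=\rho(b^4)$. By Step 1, $0<\rho(z)<L$ unless $z$ is $a^4$ or $b^4$. We have $\widehat K_4(z,t)=1-\frac\lambda2(\rho(z)-\rho(t))^2+O(\lambda^2)$. So for a $5$-string $f$, the coordinate of $x(f)$ at $t\in T_4$ is
$$1+\frac\lambda2B_t(f)+O(\lambda^2),\qquad B_t(f)=\min_i\rho(f_i)^2-\min_i\big(\rho(f_i)-\rho(t)\big)^2 .$$
For small $\lambda$ this has two consequences.

1. The second coordinate of every $x(f)$ lies between those of $x(a^5)$ and $x(b^5)$. Indeed $-L^2\le B_{b^4}(f)\le L^2$, and the two bounds are attained only at $a^5$ and $b^5$ respectively.

2. If $\rho(f_1)=\rho(f_2)=\sigma$, then every coordinate of $x(f)$ lies between those of $x(a^5)$ and $x(b^5)$. Indeed, the first coordinate is always $1$. For $t\ne a^4$, the quantity $B_t(f)=\rho(t)(2\sigma-\rho(t))$ is strictly increasing in $\sigma$, and $0<\sigma<L$ unless $f$ is $a^5$ or $b^5$.

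Now let $f,g$ be $5$-strings of different types. If $x(f)_2\ne x(g)_2$, the claim follows from the first consequence. Suppose $x(f)_2=x(g)_2$. If $\rho(f_1)\ne\rho(f_2)$, then $(a^4,b^4)$ brackets $x(f_1),x(f_2)$, and Proposition 5.1(a) gives $\tau(f)=\tau(g)$, a contradiction. So $\rho(f_1)=\rho(f_2)$, and likewise $\rho(g_1)=\rho(g_2)$. The second consequence then proves the claim.

Step 3). Take $T_5=\{a^5,b^5\}$. Proposition 5.1 gives $w_4$ such that layer $6$ is faithful and its responses have two positive coordinates. Suppose the same holds at a layer $m\ge6$. The vectors of $X_m$ differ only in their second coordinate, so a minimizer and a maximizer of that coordinate bracket every pair. Take these two strings as $T_m$, and apply Proposition 5.1 to choose $w_{m-1}$.

By induction every layer is faithful. For $n\ge5$ the number of templates below layer $n$ is at most $(7q-5)+2(n-5)=2n+7q-15$.

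Step 4). Consider any discriminating model. We first exclude jumps in patch length by means of periodic strings (compare [3, 12]). Suppose $\ell_{m+1}\ge\ell_m+2$. Every substring of $aabaab\cdots$ of length $\ell_{m+1}$ contains all substrings of that sequence of length $\ell_m$. So the substrings of length $\ell_{m+1}$ share one type, and the same follows at all higher layers. The three distinct substrings of length $n$ then have the same response, although classes of $\approx$ have at most two elements. Hence $\ell_m=m$ for all $m$.

Next, $T_1=S$, because $N_2(cc)\ne0$ for each letter $c$. If some $T_m$ with $m<n$ had one element, then $\widehat K_{m+1}$ and all later kernels would be identically $1$. Therefore $\mathcal T(n,q)\ge q+2(n-2)$ for $n\geq2$. For $q=2$ this equals $2n-2$, which Theorem 3.1 attains. □

## 6 Analysis in a Two Dimensional Case

Theorem 3.1 applies to images whenever the patches grow by one row or one column at a time. For $n\times n$ images with $n\ge3$, take the $2n-1$ patches
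$$1\times1,\ 1\times2,\ \dots,\ 1\times(n-1),\ \ 2\times(n-1),\ \ 2\times n,\ 3\times n,\ \dots,\ n\times n,$$
with all translations. Let $G$ be the group of order four generated by the horizontal and vertical reflections. By induction, $G$ preserves types.

**Corollary 6.1.** *Use constant templates and the weights of Theorem 3.1. There is a set $\mathcal A$, containing all but a fraction $5n^2q^{-\lfloor n/2\rfloor}$ of the $n\times n$ images, such that with probability at least $1-\varepsilon$,*
$$d_{2n-1}(f,g)\ge\varepsilon^4\,\eta^{4n}\,q^{-8n^2}\,2^{-64n^2}$$
*for every $f\in\mathcal A$ and every image $g$ outside the $G$-orbit of $f$.*

*Proof.* Let $L_i$ and $R_i$ be the types of the first and the last $n-1$ letters of row $i$ of $f$. Let $\mathcal A$ consist of the images for which these $2n$ types are distinct.

Take $f$ uniformly at random. By Proposition 2.1, two of these types from different rows coincide with probability at most $2q^{1-n}$. Also, $L_i=R_i$ forces row $i$ to be a palindrome or to alternate, which has probability at most $2q^{-\lfloor n/2\rfloor}$. Summing gives the stated fraction.

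By (1), it remains to show that if $f\in\mathcal A$ and $\tau(g)=\tau(f)$, then $g$ is in the orbit of $f$. Use primes for the data of $g$. Rows $i$ and $i+1$ of $f$ together have type
$$F_i=\big\{\{L_i,L_{i+1}\},\{R_i,R_{i+1}\}\big\},$$
and $\tau(f)$ is the type of the string $F_1\cdots F_{n-1}$. The letters of this string are distinct. So by Proposition 2.1, after reversing the order of the rows of $g$ if necessary, $F'_i=F_i$ for all $i$.

After reversing the order of the columns if necessary, $\{L'_1,L'_2\}=\{L_1,L_2\}$. Consecutive sets $\{L'_i,L'_{i+1}\}$ intersect, and no $L_i$ equals any $R_j$. Hence $\{L'_i,L'_{i+1}\}=\{L_i,L_{i+1}\}$ for all $i$. Intersecting the first two of these sets gives $L'_2=L_2$, and then $L'_i=L_i$ for all $i$. In the same way $R'_i=R_i$.

Corresponding rows of $f$ and $g$ thus have the same type. They are not a checkerboard pair, because $L_i\ne R_i$. Nor are they reversals of each other, because reversal exchanges $L_i$ and $R_i$. By Proposition 2.1 they are equal. □

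For fixed $q,\eta,\varepsilon$, the order $n^2$ of the exponent cannot be improved. For large $n$ the set $\mathcal A$ contains at least $q^{n^2}/8$ orbits, and their normalized responses must fit on the unit sphere of $\mathbb R^q$.
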